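# Nearly Tight Space Bounds for Correlated $F_p$, $p\le 2$, Under Every Family of Selection Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A summary for correlated aggregates reads a stream of pairs $(x,y)$ and later reports a statistic of the identifiers $x$ whose attribute $y$ satisfies a predicate chosen at query time. Tirthapura and Woodruff gave small summaries for frequency moments when the predicate is a threshold. We treat every finite family $\Sigma$ of predicates, on insertion-only streams.

We introduce a parameter $\nu_p(\Sigma)$, the $\ell_p$ non-redundancy. For fixed $0\le p\le2$ and $\eta>0$, one pass gives $(1\pm\epsilon)$-approximations to $F_p$ under all the predicates. The space is $\nu_p^{1+\eta}$ times a polynomial in $1/\epsilon$, $\log|\Sigma|$ and the logarithms of the input sizes. Conversely, $\Omega(\nu_p)$ bits are necessary with any number of passes, once the universe and the stream are polynomially large in $\nu_p$.

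If $k$ is the ordinary non-redundancy of $\Sigma$, then $\nu_p=\Theta(k)$ for $p\le1$, while $\nu_2$ ranges from $k$ to nearly $k^2$. For $p>2$ our bounds can differ by a further factor of $k$. All bounds concern the memory kept between updates. The algorithm is nonuniform and is not time-efficient.

## I. Introduction

Let $S$ be a stream of at most $n$ tuples $(x,y)$, with identifiers $x\in[m]$ and attributes $y$ from a finite set $Y$. A selection predicate is a nonempty set $R\subseteq Y$. Write $S_x(R)$ for the number of tuples with identifier $x$ and attribute in $R$. The correlated frequency moment is
$$F_p(R)=\sum_{x:\,S_x(R)>0}S_x(R)^p .$$
A family $\Sigma$ of $N$ predicates is known in advance, but the query $R\in\Sigma$ is revealed only after the stream.

Tirthapura and Woodruff [1] showed that for thresholds $y\le c$, postponing the predicate costs only factors polynomial in $1/\epsilon$ and in logarithms. Their method covers many aggregation functions, but it relies on the predicates being nested.

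Many useful predicates are not nested. An operator examining flow records may want the second moment of the destinations among unusual flows: those whose size, duration or packet count falls outside limits that she picks afterwards. This is a union of overlapping threshold conditions, so adding up threshold sketches would count some records several times. We ask how much memory a given family of predicates requires.

### A. Contributions

The *non-redundancy* $k=k(\Sigma)$ is the largest number of pairs $(R_i,y_i)$, with $R_i\in\Sigma$, such that $y_j\in R_i$ exactly when $i=j$ [3], [4]. We replace the points by distributions and allow some overlap.

**Definition 1:** For $p\ge1$, the *$\ell_p$ non-redundancy* $\nu_p=\nu_p(\Sigma)$ is the largest $M$ for which there are $R_1,\dots,R_M\in\Sigma$ and probability measures $u_i$ supported on $R_i$ with
$$\sum_{j\ne i}u_j(R_i)^p<1\qquad\text{for every }i .$$
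For $p<1$ put $\nu_p=\nu_1$.

The $R_i$ must be distinct, so $1\le\nu_p\le N$. Let $L=\log_2(2mnN|Y|/\epsilon)$, where $0<\epsilon\le1/3$. *Space* means the number of bits kept between tuples. Time and scratch memory are unrestricted, and algorithms may be nonuniform.

*a) Moments up to the second:* Our main result is the following.

**Theorem 1:** Fix $0\le p\le2$ and $\eta>0$. For every $\Sigma$ there is a one-pass algorithm with space $\nu_p^{1+\eta}(L/\epsilon)^{O(1)}$ that, with probability at least $2/3$, gives a $(1\pm\epsilon)$-approximation to $F_p(R)$ for all $R\in\Sigma$ simultaneously. For $p>0$ it also estimates every $S_x(R)$ to within $\epsilon F_p(R)^{1/p}$, and so finds the correlated heavy hitters. The constants depend only on $p$ and $\eta$.

Conversely, let $m\ge\nu_p$ and $n\ge\nu_p^4$. A summary that $(1\pm\epsilon)$-approximates each single $F_p(R)$ with probability $2/3$ needs $\Omega(\nu_p)$ bits, however many passes are used to build it.

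*b) Consequences:* Lemma 1 shows that $k\le\nu_p\le2k^p$ for $p\ge1$. Hence for $p\le 2$, constant $\epsilon$ and $n\ge k$, space polynomial in $L$ is possible exactly when $k$ is polynomial in $L$.

Thresholds have $\nu_p=1$. Complements of boxes in $q$ dimensions, as in the example above, have $k\le2q$, because each $y_i$ must be the unique extreme point in one of $2q$ directions. They therefore have $F_2$ summaries of size $\mathrm{poly}(q,L/\epsilon)$.

The number $k$ does not determine the space. For some families $F_2$ costs about $k$ bits. For others, $F_0$ and $F_1$ cost about $k$ bits while $F_2$ needs $\Omega(k^2/\log^2k)$.

*c) Higher moments:*

**Theorem 2:** Fix $p>2$ and $\eta>0$. The guarantees of the algorithm in Theorem 1 can be met in one pass with space $\nu_2^{1+\eta}m^{1-2/p}(L/\epsilon)^{O(1)}$. If $m\ge\nu_p$ and $n\ge10m^4$, every one-pass algorithm that approximates all $F_p(R)$ simultaneously with probability $2/3$ needs $\Omega(\max\{k,\nu_p^{2/p}\}\,m^{1-2/p})$ bits.

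These bounds nearly match when $\nu_2=O(k)$, and also for the random families of Lemma 1. We do not close the gap for every family.

*d) Limitations:* Since $L$ includes $\log N$, the two bounds of Theorem 1 are close only when predicates have short descriptions. We do not optimize the powers of $L$ and $1/\epsilon$. For $F_2$ under thresholds, those in [1] are better.

### B. Related Work

Correlated aggregates over streams were introduced by Gehrke, Korn and Srivastava [2]. The relative-error bounds for frequency moments under thresholds are from [1], and we borrow its use of geometric levels and of buckets that close.

The closest work on general families is by Braverman, Krauthgamer and Yang [3]. Their predicates select identifiers, which is the case $y=x$. They call $k$ the heavy-hitter dimension and show that it governs $F_0$ and $F_1$. We use their minimal hitting sets and their reduction from INDEX. Brakensiek and Guruswami [4] show that the same number governs offline sparsification. For subsets of identifiers, other moments can be estimated with additive error [3], or with relative error if the subset carries a known share of the moment [5].

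When $y=x$, a predicate keeps all of an item's tuples or none of them. In our setting it may keep any fraction, and this is what produces the new parameter.

Several tools come from elsewhere. Following an item after CountSketch [6] has noticed it is used in [7]. The covering condition of Section III-A is modelled on Pietsch domination [8]. Raising the weights of badly served queries is iterative reweighting, as in [9]. Exponential scaling is from Andoni [10].

**Roadmap:** Section II develops the parameter. Section III gives the algorithm, and Section IV the lower bounds.

## II. The Non-Redundancy of a Family of Predicates

We write $\tilde O$ to hide factors $(L/\epsilon)^{O(1)}$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $2^{-cL}$, where the constant $c$ is as large as we wish. We need only $2^{O(L)}$ such events, so we take union bounds without comment.

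We regard $S_x$ as a measure on $Y$ and write $S(R)$ for the vector $(S_x(R))_x$. For $p\ge1$ we often use $(a+b)^p\ge a^p+b^p$.

### A. Basic Properties

**Fact 1:** Let $\mathcal F\subseteq\Sigma$.

(a) If $H\subseteq Y$ is an inclusion-minimal set meeting every member of $\mathcal F$, then each $y\in H$ is the only point of $H$ in some member. Hence $|H|\le k$.

(b) In a minimal subfamily with the same union as $\mathcal F$, each member has a point that lies in no other member. Hence the subfamily has at most $k$ members.

**Lemma 1:** Fix $p\ge1$. Every family has $k\le\nu_p\le2k^p$. Disjoint sets have $\nu_p=k$. There are families with arbitrarily large $k$, with $N,|Y|\le k^{O(1)}$, and with $\nu_p=\Omega((k/\log k)^p)$.

*Proof:* Point masses give $k\le\nu_p$, and disjoint sets have $N=k$.

Take a system as in Definition 1. By Fact 1(b), at most $k$ of its sets, say $Q_1,Q_2,\dots$, cover all of them. For each $j$ we have $\sum_l u_j(Q_l)\ge1$, and so $\sum_l u_j(Q_l)^p\ge k^{1-p}$. For each $l$ we have $\sum_j u_j(Q_l)^p<2$. Thus $Mk^{1-p}\le2k$.

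For the last claim let $|Y|=t^4$ and $N=\lfloor(t/2)^p\rfloor$, and put each point in each set independently with probability $1/t$. With probability $1-o(1)$, $|R_i\cap R_j|\le2|R_j|/t$ for all $i\ne j$. The uniform measures on the sets then show $\nu_p=N$. As in [3], $\Pr[k\ge r]\le(N|Y|)^r(1-1/t)^{r(r-1)}$, so $k=O(t\log t)$ with probability $1-o(1)$. Finally, $N\le2k^p$ gives $k=\Omega(t)$. ∎

The algorithm uses Definition 1 through the next lemma.

**Lemma 2:** Let $p\ge1$. Let $(R,u)$ be a random pair, where $R\in\Sigma$ and $u$ is a probability measure on $R$. If $(R',u')$ is an independent copy, then $\mathbb E[u'(R)^p]\ge1/(4\nu_p)$.

*Proof:* Suppose not, and draw $2\nu_p+1$ independent copies. For each $i$, the sum $\sum_{j\ne i}u_j(R_i)^p$ has mean below $1/2$, so it is below $1$ with probability above $1/2$. In some outcome this holds for more than $\nu_p$ indices. Those indices contradict Definition 1. ∎

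### B. Short Descriptions

From here through Section III-E, fix $p\in[1,2]$ and put $\nu=\nu_p$. Given $B\ge4$ and $1\le\lambda\le m$, call $R$ *light* for $S$ if
$$\|S(R)\|_\infty\le B\quad\text{and}\quad\|S(R)\|_p^p\le\lambda B^p .$$
It is then light for every substream.

A *list* $\hat S$ is a multiset of tuples carrying a common weight, which is a power of two in the range $2^{\pm O(L)}$. Its size is its number of tuples, and $\hat S_x(R)$ denotes a weighted count. It has *error $\beta$ for $S$ on $\mathcal L\subseteq\Sigma$* if $|\hat S_x(R)-S_x(R)|\le\beta$ for all $x$ and all $R\in\mathcal L$.

**Lemma 3:** Let every member of $\mathcal L$ be light for $S$, and let $T^1,T^2,\dots$ be disjoint substreams of $S$. There are lists for the $T^t$, each with error $\epsilon B$ on $\mathcal L$, of total size $\tilde O(\nu\lambda)$.

*Proof:* Let $b\in(\epsilon B/4,\epsilon B/2]$ be a power of two. While some measure $T^t_x$ has remaining mass at least $b$ inside some $R\in\mathcal L$, remove a piece of mass exactly $b$ from inside $R$. What remains contributes less than $b$ to each count $T^t_x(R)$ with $R\in\mathcal L$.

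Let the pieces be $bu_1,\dots,bu_M$. The pieces of item $x$ sum to at most $S_x$, so $\sum_j b^pu_j(R)^p\le\lambda B^p$ for every $R\in\mathcal L$. Lemma 2, applied to a uniformly random piece and its predicate, gives $M\le4\nu\lambda(B/b)^p$.

Replace each piece by $r$ independent samples of weight $b/r$, where $r=\Theta(L/\epsilon)$ is a power of two. Each weighted count has mean at most $B$. By a Chernoff bound it deviates by more than $b$ with probability at most $2\exp(-rb/(3B))$. So some outcome is good for all $t$, $x$ and $R$. ∎

Suppose an algorithm knows $\mathcal L$ and holds estimates with error $\epsilon B/4$ on it. It can search for a list of size $\tilde O(\nu\lambda)$ that is within $3\epsilon B/4$ of its estimates. One exists by Lemma 3, and any such list has error $\epsilon B$. We call this *re-encoding*.

## III. Correlated Estimation for a General Family of Predicates

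The plan is to sketch a random sample of the predicates and to answer a query from the sampled predicates that overlap it (Section III-A). A sampled predicate becomes useless once its own moment is too large, and every change of sample loses some information. Sections III-B to III-D use weights to limit the losses suffered by any one query. They assume advice about which predicates are still light, and Section III-E computes that advice.

We treat all random choices as a free read-only table. There are at most $2^{2^{O(L)}}$ streams, so Newman's argument [11] replaces the table by a uniform choice among $2^{O(L)}$ fixed tables. This costs $O(L)$ bits and adds at most $1/10$ to the failure probability. Any subroutine that exceeds its space bound is abandoned.

### A. Sketching a Sample of the Predicates

**Lemma 4:** Given $\Phi,b>0$, there is an algorithm with space $\tilde O(1+\Phi/b^p)$ that has the following property when $\|S(Y)\|_p^p\le\Phi$. For each fixed $x$ and $g:Y\to[0,1]$, revealed after the stream, it estimates $G=\sum_y g(y)S_x(\{y\})$ to within $b+\epsilon G$ w.h.p.

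*Proof:* Run CountSketch [6] on the identifiers, with $O(r)$ buckets and $O(L)$ rows, where $r=\lceil6^p\Phi/b^p\rceil$. W.h.p., at all times, its error is at most $r^{-1/2}$ times the $\ell_2$ norm of the frequency vector without its $r$ largest entries. The remaining entries are at most $(\Phi/r)^{1/p}$, so this error is at most $(\Phi/r)^{1/p}\le b/6$.

Call a tuple eligible if, just after its insertion, the estimate for its item is at least $b/3$. Each item has fewer than $b/2$ ineligible tuples. An item with an eligible tuple has frequency at least $b/6$, so at most $\Phi(6/b)^{p-1}$ tuples are eligible.

Store each eligible tuple independently with probability $\rho=\min\{1,cL/(\epsilon b)\}$. W.h.p. this respects the space bound. Return the sum of $g(y)/\rho$ over the stored tuples of $x$. By Bernstein's inequality the sampling error is at most $b/2+\epsilon G$ w.h.p. ∎

Let $w$ be a probability distribution on $\Sigma$, let $A\ge1$, and let $\mathcal L\subseteq\Sigma$. Call $R\in\mathcal L$ *covered* if every probability measure $u$ on $R$ satisfies
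$$\sum_{Q\in\mathcal L}w_Q\,u(Q)^p\ \ge\ 1/A. \tag{1}$$
Call the other members of $\mathcal L$ *exposed*.

**Lemma 5:** The exposed predicates have total weight at most $4\nu/A$.

*Proof:* Let their weight be $W>0$. Draw an exposed $R$ with probability $w_R/W$, together with a measure $u$ that violates (1). Lemma 2 gives $1/(4\nu)\le1/(AW)$. ∎

**Lemma 6:** Given $w$ and $A\le2^{O(L)}$, there is an algorithm with space $\tilde O(A\lambda)$ that has the following property. Let $\mathcal L$ be a family of predicates light for $S$, revealed after the stream and independent of the algorithm's coins. Then w.h.p. the algorithm estimates $S_x(R)$ to within $\epsilon B$, for every $x$ and every covered $R$.

*Proof:* We assume $\epsilon\le1/4$ and obtain error $O(\epsilon L)B$. Rescaling $\epsilon$ then gives the claim.

*The summary.* Put $a_0=\epsilon A^{-1/p}$. The *scales* are the $O(L)$ numbers $a=2^ia_0<1$ with $i\ge0$. For each scale let $D_a=Aa^p\epsilon^{1-p}$, and draw $t_a=\lceil cLD_a/\epsilon^2\rceil$ predicates independently from $w$. For each drawn $Q$, run Lemma 4 on the tuples with attribute in $Q$, using $\Phi=\lambda B^p$ and $b=\epsilon aB$. A scale takes space $t_a\cdot\tilde O(\lambda a^{-p})$, which is $\tilde O(A\lambda)$ because $a^{-p}\le A\epsilon^{-p}$.

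*A fractional cover of the query.* Fix $x$ and a covered $R$. Let $u$ minimize the left side of (1), with value $\psi\ge1/A$. Put $\alpha_Q=u(Q)^{p-1}/\psi$ for $Q\in\mathcal L$, taking $0^0=1$, and put $\alpha_Q=0$ otherwise. With expectations over $Q\sim w$,
$$\mathbb E[\alpha_Q\,u(Q)]=1. \tag{2}$$
The objective has nonnegative derivative as $u$ moves toward the point mass at any $y\in R$. By (2), this says that
$$h(y):=\sum_{Q\ni y}w_Q\alpha_Q\ \ge\ 1\qquad(y\in R).$$
Both $\alpha$ and $h$ can be computed at query time. Define
$$z_Q=\frac1B\sum_{y\in Q\cap R}\frac{S_x(\{y\})}{h(y)}\in[0,1].$$
Exchanging sums gives
$$\mathbb E[\alpha_Qz_Q]=S_x(R)/B\le1. \tag{3}$$

*Splitting into scales.* Let $\kappa_a(z)=\min(z,2a)-\min(z,a)$. For $z\in[0,1]$ we have $z=\min(z,a_0)+\sum_a\kappa_a(z)$. Let $\alpha^a_Q=\alpha_Q$ if $u(Q)\le a/\epsilon$, and $\alpha^a_Q=0$ otherwise. The definition of $\alpha$ and equation (2) give, respectively,
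$$a\,\alpha^a_Q\le D_a,\qquad a\,\mathbb E[\alpha_Q-\alpha^a_Q]\le\epsilon .$$
Since $D_{a_0}=\epsilon$, the term $\min(z_Q,a_0)$ contributes at most $2\epsilon$ to (3). Since $\kappa_a\le a$, replacing $\alpha$ by $\alpha^a$ loses at most $\epsilon$ at each scale. Therefore
$$S_x(R)/B=\sum_a\mathbb E[\alpha^a_Q\,\kappa_a(z_Q)]\pm O(\epsilon L). \tag{4}$$

*Estimating one scale.* The variables $\alpha^a_Q\kappa_a(z_Q)$ and $\alpha^a_Q\min(z_Q,a)$ lie in $[0,D_a]$, and by (3) their means are at most $1$. W.h.p. their averages over the $t_a$ samples are within $\epsilon$ of their means.

Only samples $Q\in\mathcal L$ matter. For these, Lemma 4, with $g=1/h$ on $R$ and $g=0$ elsewhere, gives $\hat z_Q=z_Q\pm\epsilon(a+z_Q)$. If $z_Q\le a/2$ or $z_Q\ge4a$, then $\kappa_a(\hat z_Q)=\kappa_a(z_Q)$. Otherwise the two differ by at most $5\epsilon a\le10\epsilon\min(z_Q,a)$.

So the sample average of $\alpha^a_Q\kappa_a(\hat z_Q)$ is within $\epsilon+10\epsilon(1+\epsilon)$ of the corresponding term of (4). Return $B$ times the sum of these averages. ∎

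### B. Substreams of Bounded Moment

Let $S^{\le\tau}$ be the first $\tau$ tuples. *Advice* is a sequence $\Sigma=\mathcal L_0\supseteq\mathcal L_1\supseteq\cdots$ in which every member of $\mathcal L_\tau$ is light for $S^{\le\tau}$. An $s$-bit description of $\mathcal L_\tau$ arrives with tuple $\tau$. The advice does not depend on the coins of the algorithm that receives it. Members of the current $\mathcal L_\tau$ are *live*, and the other predicates are *dead*.

**Lemma 7:** There is an absolute constant $c_0$ such that the following holds for each fixed integer $d\ge0$ and each integer $2\le K\le2^{O(L)}$. Let $T$ be a fixed substream with $\|T(Y)\|_p^p\le K^d\lambda B^p$. Given advice, an algorithm $\mathcal A_d(\epsilon)$ processes $T$ in space $K^{c_0}\tilde O(\nu\lambda+s)$. W.h.p., at every time, it can output a list of size $\tilde O(\nu\lambda)$ with error $\epsilon B$, for the part of $T$ seen so far, on the live predicates. The exponents hidden by $\tilde O$ may depend on $d$.

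*Proof:* For $d=0$, use Lemma 4 with $b=\epsilon B/8$, accuracy $\epsilon/8$ and $g=\mathbf 1_R$, and then re-encode.

For $d\ge1$, put $\phi=(K^{d-1}\lambda)^{1/p}B\ge4$ and cut $T$ into consecutive blocks. Track the $\ell_p$ norm of the current block's frequency vector to within a factor $1\pm0.1$, which takes $\tilde O(1)$ bits [12]. End the block when the estimate reaches $\phi/2$.

Every block has norm at most $\phi/1.8+1\le\phi$, so $\mathcal A_{d-1}$ applies to it. Every finished block has norm at least $\phi/2.2$. By superadditivity there are at most $6K$ blocks, including the unfinished one. From now on, fix the coins that determine the blocks.

Give each predicate weight $1$, and set $A=24K\nu$. On each block run two algorithms:

- Lemma 6 with accuracy $\epsilon/(48K)$, where $w$ is proportional to the current weights;
- $\mathcal A_{d-1}\big(\epsilon/(8\log_2 (3N))\big)$.

When the block ends, at time $\tau$, store the memory of the first, the output list of the second, and the description of $\mathcal L_\tau$. Then double the weight of every predicate that is exposed with respect to $w$ and $\mathcal L_\tau$. The weights are not stored, since the stored descriptions determine them. To produce an output, treat the unfinished block as ending at the present time.

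By Lemma 5, each block multiplies the total weight by at most $1+1/(6K)$. The total thus stays below $3N$, and no predicate is exposed in more than $\log_2(3N)$ blocks.

For a live $R$, add up one estimate per block. Use the first algorithm where $R$ was covered and the second where it was exposed. Each kind contributes error at most $\epsilon B/8$. Re-encode the result.

Each depth of the recursion has one active copy, which holds $O(K)$ records of $K^{O(1)}\tilde O(\nu\lambda+s)$ bits. The accuracy passed to the recursive call does not involve $K$, so the exponent of $K$ does not depend on $d$. ∎

### C. Algorithm Description

The whole stream need not have bounded moment. Algorithm 1 distributes it into *buckets* that do.

Let $J=\lceil\log_2N\rceil+1$ and $\gamma=1/(8J)$. There are $J$ *lanes*, numbered from $0$, and each has at most one open bucket. A predicate *meets* a bucket if it contains the attribute of one of the bucket's tuples.

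Each predicate has a weight $\omega_R$, initially $1$, unrelated to the weights in Lemma 7. A counter $\Theta$ starts at $0$. The *age* of an open bucket is the growth of $\Theta$ since the bucket was opened.

> **Algorithm 1:** When tuple number $\tau$, equal to $(x,y)$, arrives
>
> 1. Add to $\Theta$ the weights of the predicates in $\mathcal L_{\tau-1}\setminus\mathcal L_\tau$. These weights never change again.
> 2. While some lane $j$ has an open bucket of age at least $k2^{j+1}$: close the bucket, multiply by $1+\gamma$ the weight of every live predicate that meets it, and add the total increase in weight to $\Theta$.
> 3. Let $W$ be the total weight of the live predicates containing $y$. If $W=0$, discard the tuple. Otherwise put it in the open bucket of lane $\lfloor\log_2W\rfloor$, opening one if necessary.

The buckets are a deterministic function of the stream and the advice.

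### D. Algorithm Correctness

**Lemma 8:** Algorithm 1 uses only lanes $0,\dots,J-1$. Moreover, for some $C=O(L^2)$:

(a) Each live predicate meets at most $C$ closed buckets.

(b) Each bucket $T$ has $\|T(Y)\|_p^p\le16k^2\lambda B^p$.

(c) At most $4Ck$ closed buckets are met by any of the live predicates. In space $\tilde O(k+s)$ one can run Algorithm 1 and determine which buckets each live predicate meets.

*Proof:* Say that $R$ is *involved* in a bucket if, for some tuple of the bucket, $R$ contains its attribute and was live when it arrived. We first show that for an open bucket in lane $j$, of age $\Delta$,
$$\sum_{R\text{ involved}}\omega_R\ \le\ k2^{j+1}+\Delta. \tag{5}$$

By Fact 1(a), some set of at most $k$ attributes from the bucket hits all the involved predicates that are still live. When one of these attributes entered the bucket, the live predicates containing it weighed less than $2^{j+1}$. Weights never decrease. So the involved predicates that are still live weighed at most $k2^{j+1}$ when the bucket opened. Their later increases are counted in $\Delta$ by step 2. The weights of the involved predicates that have died are counted in $\Delta$ by step 1. This proves (5).

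(a) A live predicate that meets a bucket is involved in it. By (5), closing a bucket of age $\Delta\ge k2^{j+1}$ therefore adds at most $2\gamma\Delta$ to the total weight. Within one lane, the ages at closing sum to at most $\Theta$.

Let $I$ be the total increase in weight so far. As long as only $J$ lanes have been used, $I\le2\gamma J\Theta=\Theta/4$. The dead predicates weigh at most $N+I$, so $\Theta\le N+2I$. Together these give $I\le N/2$.

The total weight is thus at most $3N/2<2^J$, and by induction no further lane is ever used. A live predicate that meets $r$ closed buckets has weight $(1+\gamma)^r\le3N/2$. This gives (a).

(b) Consider the moment just after an insertion into $T$, in lane $j$. Its age is below $k2^{j+1}$, so by (5) the involved predicates weigh at most $k2^{j+2}$.

For an involved $R$, let $v^R$ be the frequency vector of those tuples of $T$ that have attribute in $R$ and arrived while $R$ was live. Lightness gives $\|v^R\|_p\le\lambda^{1/p}B$. Step 3 gives $2^jT(Y)\le\sum_R\omega_Rv^R$ in every coordinate. By the triangle inequality, $\|T(Y)\|_p\le4k\lambda^{1/p}B$.

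(c) For each bucket $T$, keep a minimal set $H_T$ of its attributes that hits all the live predicates meeting $T$. A live predicate meets $T$ exactly when it meets $H_T$. We add the new attribute on each insertion, and prune the sets once the tuple has been processed. A closed bucket with empty $H_T$ is forgotten. These sets determine the weights needed in all three steps. The counter $\Theta$ and the ages are multiples of $(8J)^{-C}$ bounded by $2N$, so they take $\tilde O(1)$ bits.

An open bucket has $|H_T|\le k$. For a closed bucket $T$ and $y\in H_T$, Fact 1(a) gives a live predicate $R_{T,y}$ with $R_{T,y}\cap H_T=\{y\}$.

Select each closed bucket independently with probability $1/(2C)$. Call $(T,y)$ good if $T$ is selected and $R_{T,y}$ meets no other selected bucket. By (a), this has probability at least $1/(4C)$. For distinct good pairs $(T,y)$ and $(T',y')$ we have $y'\notin R_{T,y}$, so there are never more than $k$ good pairs. Taking expectations gives $\sum_{T\text{ closed}}|H_T|\le4Ck$. ∎

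Keeping a full-size list for every remembered bucket would cost an extra factor of $k$. We avoid this by shrinking the lists as predicates die.

**Lemma 9:** Fix $\eta>0$. Given advice, there is an algorithm with space $\nu^\eta\,\tilde O(\nu\lambda+s)$ that w.h.p., at every time $\tau$, can output a list of size $\tilde O(\nu\lambda)$ with error $\epsilon B$ for $S^{\le\tau}$ on $\mathcal L_\tau$.

*Proof:* We may assume $c_0\ge1$. Let $d=\lceil2c_0/\eta\rceil$ and $K=\lceil(16\nu^2)^{1/d}\rceil$, so that $K^{c_0}=O(\nu^\eta)$ and $K^d\ge16\nu^2\ge16k^2$. Put $\epsilon'=\epsilon/(2^{d+3}(C+J))$ and $\beta=\epsilon'B$.

Run Algorithm 1, and run $\mathcal A_d(\epsilon')$ on each open bucket, as Lemma 8(b) permits. When a bucket closes, replace its copy of $\mathcal A_d$ by the output list. Delete the list when the bucket is forgotten.

Choose $Z=\tilde O(\lambda)$ so that $\nu Z$ bounds both the size of such a list and the total size in Lemma 3 at accuracy $\epsilon'$. Put $\beta_g=(2^{g+1}-1)\beta$. We maintain that a list which has been shrunk $g$ times has error $\beta_g$ on the live predicates.

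After every tuple, apply the following rule for as long as possible. Suppose a list that has been shrunk $g$ times has size $z>Z$. If some list of size at most $z/K$ agrees with it to within $\beta_g+\beta$ on the live predicates, keep the smaller list instead. The new error is at most $2\beta_g+\beta=\beta_{g+1}$. Since $K^d\ge\nu$, no list is shrunk more than $d$ times.

To bound the storage, apply Lemma 3 to the remembered closed buckets and the current live family. It gives lists with error $\beta$ and sizes $z_T$, where $\sum_Tz_T\le\nu Z$. Each is within $\beta_g+\beta$ of the stored list for its bucket. So when the rule no longer applies, the stored list for $T$ has size at most $\max\{Z,Kz_T\}$. By Lemma 8(c), the total size is at most $4CkZ+K\nu Z$.

No discarded tuple lies in a live predicate. For a live $R$, add the estimates from the at most $C+J$ buckets that it meets. The error is at most $(C+J)2^{d+1}\beta=\epsilon B/4$. Re-encode. ∎

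### E. Computing the Advice

Put $\mu_\tau(R)=\|S^{\le\tau}(R)\|_\infty$. Call the stream *$\lambda$-peaked for exponent $p$* if $\|S^{\le\tau}(R)\|_p^p\le\lambda\,\mu_\tau(R)^p$ for all $\tau$ and $R$.

**Theorem 3:** Fix $p\in[1,2]$ and $\eta>0$. On $\lambda$-peaked streams there is a one-pass algorithm, without advice and with space $\tilde O(\nu^{1+\eta}\lambda)$, that w.h.p. estimates every $S_x(R)$ to within $\epsilon\|S(R)\|_\infty$.

*Proof:* Use levels $\ell=2,\dots,\ell_{\max}$, where $\ell_{\max}=\max\{2,\lceil\log_2n\rceil\}$. Level $\ell$ runs Lemma 9 with $B=2^\ell$, accuracy $\epsilon_0=\epsilon/(32L)$ and its own coins. Each tuple is processed from the top level downward. We construct advice $\mathcal L^\ell_\tau$, decreasing in $\tau$, with
$$\{R:\mu_\tau(R)\le2^{\ell-1}\}\ \subseteq\ \mathcal L^\ell_\tau\ \subseteq\ \{R:\mu_\tau(R)\le2^\ell\}. \tag{6}$$
Its members are light because the stream is peaked. At the top level we take $\mathcal L^\ell_\tau=\Sigma$.

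Suppose the levels above $\ell$ succeed, and fix their coins. At time $t$, the list from level $\ell+1$ gives estimates $\hat\mu_t(R)=\mu_t(R)\pm\beta$ for $R\in\mathcal L^{\ell+1}_t$, where $\beta=\epsilon_02^{\ell+1}$. These estimates need not increase with $t$, and we cannot store them all. Let $\operatorname{ord}(t)$ be the exponent of $2$ in $t$, and define
$$\mathcal L^\ell_\tau=\Big\{R\in\mathcal L^{\ell+1}_\tau:\ \hat\mu_t(R)+2\beta\operatorname{ord}(t)\le\tfrac34\,2^\ell\ \text{ for all }1\le t\le\tau\Big\}.$$
This family decreases with $\tau$. It satisfies (6) because $(2\log_2n+1)\beta\le2^\ell/4$.

For $t<t'\le\tau$ and $R\in\mathcal L^{\ell+1}_\tau$ we have $\hat\mu_t(R)\le\hat\mu_{t'}(R)+2\beta$. So if $\operatorname{ord}(t')>\operatorname{ord}(t)$, the condition at $t'$ implies the condition at $t$, and the list from time $t$ can be deleted. Between two times of equal order lies a time of higher order. Hence at most $\log_2n+1$ lists remain.

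These lists, with the description of $\mathcal L^{\ell+1}_\tau$, describe $\mathcal L^\ell_\tau$. Thus $s=\tilde O(\nu\lambda)$ at every level. The advice does not depend on the coins of level $\ell$, so Lemma 9 applies.

Answer a query $R$ from the lowest level $\ell$ at which it is live. If $\ell>2$, then (6) gives $\|S(R)\|_\infty>2^{\ell-2}$, so the error $\epsilon_02^\ell$ is small enough. If $\ell=2$, the error is below $1/2$, and rounding gives the exact counts. ∎

### F. Frequency Moments and Heavy Hitters

We now prove the upper bounds of Theorems 1 and 2 for every fixed $p>0$.

Draw independent standard exponential variables $E_x$. W.h.p. they all lie in $[2^{-cL},cL]$. Let $\sigma=(cL)^{1/p}/\epsilon$ and $r_x=\lceil\sigma E_x^{-1/p}\rceil$, so that rounding changes each value by a factor of at most $1+\epsilon$. Form a *scaled stream* by repeating every tuple of item $x$ exactly $r_x$ times. Its length is $2^{O(L)}$.

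*The scaled stream is peaked.* Fix a predicate and a prefix of the original stream, with frequency vector $f\ne0$. Let $v_x=r_xf_x$ be the scaled frequencies. Put $F=\|f\|_p^p$, $a_x=f_x^p/F$ and $\xi_x=a_x/E_x$. Then $\max_x\xi_x=1/E$ for a standard exponential variable $E$, so $\max_x\xi_x\ge1/(cL)$ w.h.p.

Integration gives $\mathbb E[\min(\xi_x,1)]\le a_x(2+\ln(1/a_x))$, and these bounds sum to at most $2+\ln m$. By a Chernoff bound, $\sum_x\min(\xi_x,1)=O(L)$ w.h.p. Therefore
$$\sum_x\xi_x\ \le\ \max\{1,\max_x\xi_x\}\sum_x\min(\xi_x,1)\ \le\ O(L^2)\max_x\xi_x .$$
It follows that $\|v\|_p^p\le O(L^2)\|v\|_\infty^p$. A prefix ending in the middle of a repetition enlarges only one coordinate, which adds at most $1$ to this ratio.

We apply Theorem 3 to the scaled stream as follows.

- For $1\le p\le2$, use exponent $p$ and $\lambda=O(L^2)$.
- For $p<1$, use exponent $1$ and $\lambda=O(L^2)$, since $\|v\|_1\le\|v\|_p^p\|v\|_\infty^{1-p}$.
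- For $p>2$, use exponent $2$ and $\lambda=O(m^{1-2/p}L^2)$, since $\|v\|_2^2\le m^{1-2/p}\|v\|_p^2$.

In each case we may cap $\lambda$ at $m$, because every stream is $m$-peaked.

*The estimates.* For each query we obtain $\hat v$ with $\|\hat v-v\|_\infty\le\epsilon\|v\|_\infty$. In particular $\hat v=0$ if $f=0$. Otherwise
$$(\|\hat v\|_\infty/\sigma)^p=(1\pm O(\epsilon))\,F/E .$$
Take the median of this quantity over $O(L/\epsilon^2)$ independent copies and multiply it by $\ln2$. The result is $(1\pm O(\epsilon))F$ w.h.p.

Similarly, $|\hat v_x/r_x-f_x|\le2\epsilon(FE_x/E)^{1/p}$. With probability at least $0.8$ we have both $E_x\le3$ and $E\ge0.1$. So the median of $\hat v_x/r_x$ over the copies is within $O(\epsilon)F^{1/p}$ of $f_x$ w.h.p. Rescaling $\epsilon$ completes the proof. ∎

### G. Number of Distinct Elements

The case $p=0$ needs only the hitting sets of [3]. Draw the $E_x$ as above, and let $\theta$ range over the powers of $1+\epsilon$ spanning $[2^{-cL},cL]$.

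For each $\theta$, consider the attributes of the tuples with $E_x\le\theta$. Keep a minimal subset of them that meets the same predicates. By Fact 1(a) it has at most $k$ points.

For every $R$, these sets reveal whether $F_0(R)=0$. If it is not, they determine $\min\{E_x:S_x(R)>0\}$ to within a factor $1+\epsilon$. This minimum is exponential with rate $F_0(R)$, so its median over $O(L/\epsilon^2)$ copies yields a $(1\pm O(\epsilon))$-approximation to $F_0(R)$ w.h.p. The space is $\tilde O(k)$, and $k\le\nu_0$. This completes the upper bound of Theorem 1. ∎

## IV. Lower Bounds

We use two known results. Both allow public coins and error $1/3$.

- **INDEX** [13]. Alice holds $M$ bits and sends one message, from which Bob must recover a bit of his choice. The message needs $\Omega(M)$ bits.
- **Disjointness** [14]. There are $t$ players holding subsets of a universe of size $U$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. Deciding which needs $\Omega(U/t)$ bits of communication. If each player sends one message to the next, some message therefore has $\Omega(U/t^2)$ bits.

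**Lemma 10:** Let $p\ge1$ and $M=\nu_p$. There are predicates $R_1,\dots,R_M$ and multisets $U_j$ of $M^3$ points from $R_j$ such that, counting with multiplicity,
$$\sum_{j\ne i}|U_j\cap R_i|^p\le2^pM^{3p}\qquad\text{for every }i .$$

*Proof:* Take a system from Definition 1 and draw $U_j$ from $u_j$. By Hoeffding's inequality, $|U_j\cap R_i|/M^3$ exceeds $u_j(R_i)+1/M$ with probability at most $e^{-2M}$. Since $M^2e^{-2M}<1$, in some outcome this happens for no pair. For each $i$, the triangle inequality then bounds the $\ell_p$ norm of these fractions over $j\ne i$ by $1+M^{1/p-1}\le2$. ∎

### A. Moments up to the Second

*Proof of the lower bound in Theorem 1:* Take pairs $(R_i,y_i)$ that witness $k$. Alice inserts $(1,y_i)$ if her $i$-th bit is $1$. Then $F_p(R_i)$ equals that bit. So for every $p$ the summary needs $\Omega(k)$ bits when $n\ge k$. By Lemma 1 this settles $p\le1$.

For $p>1$, take the system of Lemma 10 and keep each index with probability $2^{-p-3}$. By Markov's inequality, a kept index $i$ satisfies
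$$\sum_{j\ne i,\ j\text{ kept}}|U_j\cap R_i|^p\le M^{3p}/4$$
with probability at least $1/2$. So some set of $\Omega(M)$ indices satisfies all these inequalities.

Alice holds one bit for each index $j$ in this set. If the bit is $1$, she inserts $(j,y)$ for every $y\in U_j$. The stream has at most $M^4$ tuples. She builds the summary, using as many passes as she needs, and sends it to Bob.

If bit $i$ is $1$, then $F_p(R_i)\ge M^{3p}$. If it is $0$, then $F_p(R_i)\le M^{3p}/4$. A $(1\pm1/3)$-approximation separates the two cases, so the summary has $\Omega(M)$ bits. ∎

### B. Higher Moments

*Proof of the lower bound in Theorem 2:* In both reductions below, each player appends tuples for the elements of her set and passes the algorithm's memory to the next player. The last player queries every $R_i$. The streams have length at most $10m^4$.

For the first bound, use the universe $[m]\times[k]$ and $t=\lceil4m^{1/p}\rceil$ players. Element $(x,i)$ becomes the tuple $(x,y_i)$. If the sets are disjoint, every $F_p(R_i)$ is at most $m$. Otherwise some $F_p(R_i)$ is at least $t^p\ge4m$. The space is therefore $\Omega(km/t^2)=\Omega(km^{1-2/p})$.

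For the second bound, take the system of Lemma 10. The universe consists of $M$ groups of $g=\lfloor m/M\rfloor$ identifiers, and there are $t=\lceil8g^{1/p}\rceil$ players. An identifier $x$ in group $j$ becomes the tuples $(x,y)$ for $y\in U_j$.

If the sets are disjoint, every $F_p(R_i)$ is at most $g(1+2^p)M^{3p}$. Otherwise some $F_p(R_i)$ is at least $t^pM^{3p}$, which is at least four times as large. The space is therefore $\Omega(Mg/t^2)=\Omega(\nu_p^{2/p}m^{1-2/p})$. ∎
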